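\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tie}{\mathrm{tie}}
\newcommand{\spl}{\mathrm{sp}}

\title{Monotonicity Failure in District-Based Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections with a fixed number $m\ge 3$ of candidates in which every district selects a winner, breaking ties by an independent lot, and an aggregation rule combines the district winners. Suppose that each district has at least two voters and an anonymous, neutral rule that does not always tie. We prove that every single-valued aggregation rule then violates monotonicity, unless it is constant or copies one district. Under impartial culture, if the rules are bounded away from these exceptions, the probability of a violation is bounded below independently of the numbers of voters and districts. For such districts it tends to one when the aggregation rule is neutral and its tie probability and the influence of each district tend to zero. Yang's approval-based systems can avoid violations by letting districts report ties. We show that, for district rules that are onto and far from dictatorial and two-valued rules, monotonicity forces ties with constant probability. For three candidates and any odd number of voters with linear preferences, the top cycle ties least often among the neutral margin-based rules whose approval count is monotonic.
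\end{abstract}

\noindent\textbf{Keywords:} district-based voting; monotonicity; approval; top cycle; impartial culture

\section{Introduction}

Many collective decisions are made in two steps. Constituencies, states, departments or teams of agents first vote internally, and their results are then combined. A basic requirement on any voting system is \emph{monotonicity}: a winner should remain a winner when some voters rank her higher and nothing else changes. Plurality, Borda, Copeland and many other rules meet this requirement when applied directly to the whole electorate. This paper asks whether it can be met in two steps.

\subsection{Motivation}

Using a monotonic rule in both steps is not enough. Consider seven districts and Plurality at both levels. Candidate $c$ carries three districts, and $a$ and $b$ carry two each, so $c$ wins. In each district carried by $a$, the candidates $a,b,c$ have $40,35,25$ votes. Now six supporters of $a$ in each of these two districts move $c$ to the top. The counts become $34,35,31$, so $b$ carries four districts and $c$ loses. One might hope to repair this with a better district rule, or with a better way of combining districts. Failing that, one might hope to make such examples rare.

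Yang~\cite{Yang17} found a repair of a different kind. In his $\pi$-Approval systems each voter, or each district, submits a tournament and approves all candidates that a tournament solution $\pi$ selects from it. He characterized the Condorcet consistent solutions for which $\pi$-Approval is monotonic, and showed that the top cycle is one of them, whereas the Copeland set and the uncovered set are not. The top cycle, however, leaves a district tied whenever it has no Condorcet winner. This raises two questions. Can a district-based system be monotonic if every district names one winner? If not, how often must a district report a tie?

Earlier work on failures of monotonicity has concentrated on rules that eliminate candidates. Smith~\cite{Smith73} proved that point runoff systems are not monotonic, and the frequency of their failures has been studied both theoretically and empirically, see, e.g.,~\cite{KST22,LMS18}. Probabilistic work on district-based voting has largely concerned two candidates and the event that the popular majority loses~\cite{FLMR04,KZ18}. The theorem of Muller and Satterthwaite~\cite{MS77} and the quantitative Gibbard--Satterthwaite theorems~\cite{FKKN11,IKM12,MR15} cover very general rules. They concern strong monotonicity and strategyproofness, which already fail for the usual direct elections. Brandt and Lederer~\cite{BL23} characterize the top cycle among margin-based rules by a form of strategyproofness together with further axioms. We are not aware of an impossibility theorem for ordinary monotonicity that allows an arbitrary way of combining the districts.

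\subsection{Our Contribution}

Our main result is such a theorem. Suppose that every district has at least two voters, uses an anonymous and neutral rule that does not always tie, and breaks ties by an independent lot. Then a single-valued aggregation rule gives a monotonic system only if it is constant or copies one district (Corollary~\ref{cor:exact}). No symmetry or monotonicity is assumed of the aggregation rule.

We derive this from a quantitative statement under impartial culture (Theorem~\ref{thm:general}). For neutral aggregation rules with few ties and no influential district, we prove that the failure occurs in almost every election (Theorem~\ref{thm:almostall}). Both theorems need district rules that are neutral and far from dictatorial and two-valued rules. We then bound the number of ties that the approval-based repair requires, and find the exact optimum for three candidates among neutral margin-based rules. Table~\ref{tab:summary} lists the results and their hypotheses.

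\begin{table}[t]
\centering\small
\begin{tabular}{|p{0.25\textwidth}|p{0.24\textwidth}|p{0.26\textwidth}|l|}\hline
District rules & Aggregation & Conclusion & Reference\\ \hline\hline
neutral, ties broken by lot, far from trivial & any rule far from constant rules and from copying a district & overall tie or violation with probability at least $\delta$ & Theorem~\ref{thm:general}\\ \hline
neutral, ties broken by lot, far from trivial & neutral, rarely tied, small influences & violation with probability at least $1-\varepsilon$ & Theorem~\ref{thm:almostall}\\ \hline
onto, ties reported, far from trivial & approval count & if monotonic, districts tie with probability at least $\delta$ & Theorem~\ref{thm:ties}\\ \hline
neutral, margin-based, $m=3$, odd electorate & approval count & if monotonic, districts tie at least as often as the top cycle & Theorem~\ref{thm:sharp}\\ \hline
\end{tabular}
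\caption{Our results. Probabilities refer to impartial culture. The constants depend on the number $m$ of candidates and on the distances in the hypotheses, but not on the numbers of voters and districts. Theorems~\ref{thm:general}--\ref{thm:ties} hold both for linear orders and for arbitrary tournaments as votes. Theorem~\ref{thm:sharp} is for linear orders.}
\label{tab:summary}
\end{table}

The proof has two parts. Inside a district, we show that raising a candidate can change the winner, in a way she need not benefit from, at a constant fraction of the profiles. This part builds on the method of Friedgut, Kalai, Keller and Nisan~\cite{FKKN11}, who combined Harris' inequality with a quantitative Arrow theorem to study manipulation with three candidates. Across districts, we use these changes to simulate random noise on the list of district winners solely by raising one candidate. A monotonic system has to keep her winning under this noise, and we show that this cannot hold for all candidates at once.

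\section{Preliminaries}

\textbf{Votes.} Throughout, $\C$ is a fixed set of $m\ge3$ candidates, and all constants may depend on $m$. A \emph{vote} is a tournament on $\C$, that is, a complete and asymmetric relation. A \emph{source} of a tournament is a candidate who beats all others. The domain $\D$ of votes is either the set $\LL$ of linear orders or the set $\TT$ of all tournaments. A \emph{profile} is an element $P\in\D^n$. Random profiles are uniformly distributed, which is the \emph{impartial culture} assumption.

A profile $P'$ is a \emph{$c$-lift} of $P$, written $P\le_c P'$, if each vote is unchanged on $\C\setminus\{c\}$ and $c$ still beats everyone she beat before in that vote. The \emph{$c$-class} of $P$ is the set of profiles that agree with $P$ on $\C\setminus\{c\}$. In both domains, a $c$-class ordered by $\le_c$ is a product of finite chains. In particular, it has a greatest element. We write $P^c$ for a uniformly random member of the $c$-class of $P$.

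\medskip\noindent
\textbf{Rules.} A \emph{rule} $f$ maps each profile in $\D^n$ to a nonempty subset of $\C$. We abbreviate $f(P)=\{a\}$ to $f(P)=a$, and put $\tie(f)=\Pr[\,|f(P)|>1\,]$. Two rules are \emph{$\varepsilon$-far} from each other if they disagree with probability at least $\varepsilon$. We use the following properties.

\begin{description}
\item[\it Resolute, onto.] A rule is resolute if it never ties. It is onto if every candidate is the unique winner at some profile.
\item[\it Anonymous, neutral.] A rule is anonymous if it is invariant under permutations of the voters, and neutral if it commutes with permutations of the candidates.
\item[\it Monotonic.] A rule is monotonic if $c\in f(P)$ and $P\le_cP'$ imply $c\in f(P')$.
\item[\it Trivial.] A resolute rule is trivial if it takes at most two values. For $\D=\LL$, a rule is also trivial if, for some voter $i$ and some $S\subseteq\C$, it always returns the best candidate of $i$ in $S$, or always the worst. A rule is \emph{$\varepsilon$-far from trivial} if it is $\varepsilon$-far from every trivial rule.
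\end{description}

\noindent
\textbf{Winner-Take-All Systems.} For a linear order $\lambda$ on $\C$, let $f^\lambda(P)$ be the first member of $f(P)$ in $\lambda$. A \emph{winner-take-all system} consists of $k$ districts with rules $f_1,\dots,f_k$ and an \emph{aggregation rule} $g$, which maps each list in $\C^k$ to a nonempty subset of $\C$. The districts have disjoint electorates, which may differ in size. An \emph{election} consists of a profile $P_i$ and a lot $\lambda_i$ for each district. In a random election these are all independent and uniform. The district winners are $R_i=f_i^{\lambda_i}(P_i)$, and the set of overall winners is $g(R)$, where $R=(R_1,\dots,R_k)$.

An election is \emph{paradoxical} if some $c\in g(R)$ ceases to be a winner when the profiles are replaced by suitable $c$-lifts and the lots are kept. The system is \emph{monotonic} if no election is paradoxical.

A district with rule $f$ is \emph{$\varepsilon$-proper} if $f$ is neutral and every $f^\lambda$ is $\varepsilon$-far from trivial. With neutral district rules $R$ is uniform on $\C^k$, and we measure ties and distances of aggregation rules under this distribution. An aggregation rule is \emph{degenerate} if it has the form $r\mapsto\{c\}$ or $r\mapsto\{r_i\}$. The \emph{influence} of district $i$ on $g$ is the probability that $g(R)$ changes when $R_i$ is redrawn.

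\medskip\noindent
\textbf{Approval-Based Systems.} In \emph{$f$-Approval}, any number of districts use the same rule $f$. Each district approves all members of $f(P_i)$, and the candidates with the most approvals win. The system is monotonic if a winner $c$ always remains a winner after $c$-lifts. For $\D=\TT$ and $n=1$, this is the system of Yang~\cite{Yang17}.

\medskip\noindent
\textbf{Probabilistic Tools.} For a real function $\varphi$ of independent variables, $\|\varphi\|$ denotes the $L^2$ norm. We put $\Inf_i(\varphi)=\|\varphi-\E_i\varphi\|^2$, where $\E_i$ averages over the $i$-th variable. We use four published results. In the last three, the constants do not depend on the number of variables.

\begin{description}
\item[\it Harris' inequality~\cite{Harris60}.] Under the uniform measure $\mu$ on a product of finite chains, any two downward closed sets satisfy $\mu(A\cap B)\ge\mu(A)\mu(B)$.

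\item[\it Quantitative Arrow theorem~{\cite[Corollary 1.4]{Mossel12}}.] Let $G$ map profiles of linear orders on three candidates to tournaments, so that each arc depends only on the voters' comparisons of its two ends. For every $\eta>0$ there is $\delta>0$ with the following property. If each of the six possible arcs has probability at least $\eta$, and $G$ is cyclic with probability less than $\delta$, then $G$ agrees with probability at least $1-\eta$ with the vote of one fixed voter, or with the reverse of that vote.

\item[\it FKN theorem, biased form~\cite{FKN02,JOW15}.] For every $p\in(0,1)$ and $\eta>0$ there is $\delta>0$ with the following property. If a $\{0,1\}$-valued function of independent bits of mean $p$ is within $L^2$ distance $\delta$ of an affine function, then it agrees with a $\{0,1\}$-valued function of one bit with probability at least $1-\eta$.

\item[\it Gaussian bound~{\cite[Theorem 1.14 and Lemma 2.9]{Mossel10}}.] Let $(X_i,Y_i)$ be independent pairs with finite ranges, whose laws come from a fixed finite list. Suppose that for each law the bipartite graph of the pairs with positive probability is connected. For every $\beta>0$ there are $\gamma,\tau_0>0$ such that $\E[\Phi(X)\Psi(Y)]\ge\gamma$ whenever $\Phi$ and $\Psi$ take values in $[0,1]$, have means at least $\beta$, and have all influences at most $\tau_0$.
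\end{description}

\section{Spoilers in a Single District}

The \emph{spoiler probability} of a rule measures how much the position of one candidate affects the contest between two others:
\[
\spl(f)=\max_{a,b,c\text{ distinct}}\Pr[\,f(P)=a,\ f(P^c)=b\,].
\]
We show that a rule far from trivial has many ties or a large spoiler probability. We need the following weak form of reverse hypercontractivity, due to Mossel, Oleszkiewicz and Sen~\cite{MOS13}. For completeness we prove it by the standard tensorization of relative entropy.

\begin{lemma}\label{lem:mix}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with finite ranges. Suppose that $\Pr[X_i=x,Y_i=y]\ge\alpha>0$ for all $i$, all values $x$ of $X_i$ and all values $y$ of $Y_i$. Then, with $K=4/\alpha^3$, all sets $A$ and $B$ satisfy
\[
\Pr[X\in A,\ Y\in B]\ge\bigl(\Pr[X\in A]\Pr[Y\in B]\bigr)^K .
\]
\end{lemma}

\begin{proof}
Let $D$ denote relative entropy. Consider first a single pair with law $\mu$ and marginals $\mu_1,\mu_2$. We show that any laws $\nu_1,\nu_2$ on the two ranges have a coupling $\nu$ with
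\begin{equation}\label{eq:entropy}
D(\nu\|\mu)\le K\bigl(D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)\bigr).
\end{equation}
Put $d=\|\nu_1-\mu_1\|_1+\|\nu_2-\mu_2\|_1$, so that $\|\nu_1\otimes\nu_2-\mu_1\otimes\mu_2\|_1\le d$. If $d\le\alpha$, then $\nu=\mu+\nu_1\otimes\nu_2-\mu_1\otimes\mu_2$ is a coupling, and $D(\nu\|\mu)\le\sum(\nu-\mu)^2/\mu\le d^2/\alpha$. If $d>\alpha$, take $\nu=\nu_1\otimes\nu_2$. Then $D(\nu\|\mu)\le\ln(1/\alpha)\le d^2/\alpha^3$. Pinsker's inequality gives $d^2\le4(D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2))$, which proves~\eqref{eq:entropy}.

Now let $\mu$ be the law of $(X,Y)$. We may assume that both events have positive probability. Let $\nu_1$ be the law of $X$ given $X\in A$, and $\nu_2$ the law of $Y$ given $Y\in B$. Couple them one coordinate at a time, applying the above construction to their conditional laws given the earlier coordinates. By the chain rule, the resulting coupling $\nu$ satisfies~\eqref{eq:entropy}. The right side equals $-K\ln(\Pr[X\in A]\Pr[Y\in B])$. The left side is at least $-\ln\mu(A\times B)$, because $\nu$ is supported on $A\times B$.
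\end{proof}

\begin{lemma}\label{lem:spoiler}
For every $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon)\in(0,1]$ such that every rule $f$ that is $\varepsilon$-far from trivial, with any number of voters, satisfies $\tie(f)+\spl(f)\ge\delta_0$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of rules $f$, all $\varepsilon$-far from trivial, along which $\tie(f)+\spl(f)\to0$. Pass to a subsequence on which $\Pr[f(P)=a]$ converges for every $a$, and let $S$ be the set of candidates with a positive limit. With probability $1-o(1)$ there is a unique winner and she lies in $S$. Since $f$ is far from all two-valued rules, $|S|\ge3$.

\medskip\noindent
Claim 1. There is a tournament $G(P)$ on $\C$, each arc of which depends only on the restriction of $P$ to its two ends, such that $f(P)$ is the source of $G(P)$ with probability $1-o(1)$.

\medskip
Fix distinct $a,b$, and let $c_1,\dots,c_{m-2}$ be the other candidates. Put $Q_0=P$ and $Q_j=(Q_{j-1})^{c_j}$. Every $Q_j$ is uniform. Hence, outside an event of probability at most $m\cdot\tie(f)+m^3\spl(f)$, no $Q_j$ is tied and no step $j$ changes the winner between two candidates other than $c_j$.

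Suppose that this holds and that $f(Q_0)=a$. Then $f(Q_j)\in\{a,c_1,\dots,c_j\}$ for all $j$. Indeed, by induction $f(Q_{j-1})\ne c_j$, so step $j$ keeps the winner or makes $c_j$ the winner. It follows that
\[
\Pr[\,f(Q_0)=a,\ f(Q_{m-2})=b\,]=o(1).
\]

Condition on the restriction $x$ of $P$ to $\{a,b\}$. Both $Q_0$ and $Q_{m-2}$ are then uniform among the profiles with restriction $x$, and the voters remain independent. Each voter can pass from any vote consistent with $x$ to any other, since step $j$ can place $c_j$ correctly relative to $a,b,c_1,\dots,c_{j-1}$. Lemma~\ref{lem:mix} therefore applies with $\alpha$ depending only on $m$. Writing $p_a=\Pr[f(P)=a\mid x]$ and $p_b=\Pr[f(P)=b\mid x]$, we get $\E[(p_ap_b)^K]=o(1)$. By Jensen's inequality, $\E\min(p_a,p_b)=o(1)$.

As in~\cite{FKKN11}, let $a$ beat $b$ in $G(P)$ if $p_a>p_b$, let $b$ beat $a$ if $p_b>p_a$, and use a fixed direction in case of equality. The probability that one of $a,b$ is the unique winner but loses to the other in $G(P)$ is $\E\min(p_a,p_b)$. Summing over all pairs proves Claim~1.

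\medskip\noindent
Claim 2. For distinct $a,b,c\in S$, the probability that $G(P)$ is cyclic on $\{a,b,c\}$ is $o(1)$.

\medskip
Call this event $B$. Let $A$ be the event that $a$ beats all of $\C\setminus\{a,b,c\}$ in $G(P)$. By Claim~1, $\Pr[A]$ is bounded away from zero. On $A\cap B$ the tournament $G(P)$ has no source, so $\Pr[A\cap B]=o(1)$. The event $A$ depends only on the restriction of $P$ to $\C\setminus\{b,c\}$, and $B$ only on its restriction to $\{a,b,c\}$. These two sets share just one candidate, so any two votes on them extend to a common vote in $\D$. Lemma~\ref{lem:mix} now gives $\Pr[B]=o(1)$, which is Claim~2.

\medskip
By Claim~1, each possible arc between two members of $S$ has probability bounded away from zero. We distinguish the two domains.

Case 1. $\D=\TT$. The arcs of $G(P)$ on different pairs are independent. A triple in $S$ is thus cyclic with probability bounded away from zero, contrary to Claim~2.

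Case 2. $\D=\LL$. By Claim~2 and the quantitative Arrow theorem, on each triple in $S$ the tournament $G(P)$ agrees with probability $1-o(1)$ with one voter or with the reverse of that voter. Two different choices of voter and direction disagree on any given pair with probability at least $1/2$. So, far enough along the sequence, triples that share a pair have the same choice, and hence all triples in $S$ do. By Claim~1, $f$ is at distance $o(1)$ from the rule that selects this voter's best, or worst, candidate in $S$. That rule is trivial, a contradiction.
\end{proof}

Redrawing the position of $c$ raises her in some votes and lowers her in others. For monotonicity we need changes that only raise her. For $x\ne y$, let
\[
\ell_f(x,y;c)=\Pr[\,f(P)=x\text{ and }f(P')=y\text{ for some $c$-lift }P'\text{ of }P\,].
\]
There are three kinds of such changes, which we count separately:
\[
\sigma_1(f)=\sum_{x,y,c\text{ distinct}}\ell_f(x,y;c),\qquad
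\sigma_2(f)=\sum_{y\ne c}\ell_f(c,y;c),\qquad
\sigma_3(f)=\sum_{x\ne c}\ell_f(x,c;c).
\]
In each sum $c$ also ranges over $\C$. The first part of the next proof uses Seymour's argument for incomparable families~\cite{Seymour73}.

\begin{lemma}\label{lem:lifts}
Every rule satisfies $\spl(f)\le\tie(f)+\sigma_1(f)+\sigma_2(f)$. Every resolute rule also satisfies $\spl(f)\le\sigma_1(f)+\sigma_3(f)$.
\end{lemma}

\begin{proof}
Let $a,b,c$ attain the maximum in $\spl(f)$. In a $c$-class with uniform measure $\mu$, let $A$ and $B$ be the sets of profiles with unique winner $a$ and $b$, respectively. Then $\spl(f)$ is the average of $\mu(A)\mu(B)$ over all classes.

By Harris' inequality, the downward closures of $A$ and $B$ intersect in a set of measure at least $\mu(A)\mu(B)$. Every profile in this set has a $c$-lift won by $a$ and a $c$-lift won by $b$. If it has a unique winner $x$, then one of $a,b$ differs from $x$, so the profile is counted in $\sigma_1$ or $\sigma_2$. Averaging gives the first inequality.

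Now let $f$ be resolute, and let $y$ be the winner at the greatest element of the class. One of $a,b$, say $a$, differs from $y$. Every profile in $A$ is then counted in $\sigma_1$ or $\sigma_3$. As $\mu(A)\ge\mu(A)\mu(B)$, averaging gives the second inequality.
\end{proof}

\section{Winner-Take-All Systems}

We first check that ordinary districts are proper.

\begin{lemma}\label{lem:proper}
Let $f$ be a neutral rule with $\tie(f)\le1-\eta$, where $\eta>0$. If $\D=\LL$, assume also that $f$ is anonymous and has at least two voters. Then a district with rule $f$ is $(\eta/m)$-proper.
\end{lemma}

\begin{proof}
Every candidate wins under $f^\lambda$ with probability at least $\eta/m$, so $f^\lambda$ is $(\eta/m)$-far from all rules with at most two values. Let $\D=\LL$ and $|S|\ge3$. The rules that select the best candidate in $S$ of two different voters disagree with probability at least $2/3$. By anonymity, $f^\lambda$ has the same distance from both, so this distance is at least $1/3\ge\eta/m$. The same holds for the worst candidate.
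\end{proof}

Next we turn lifts into noise on the district winner. For $c\in\C$, consider two graphs with vertex set $\C$. The \emph{clique for $c$} joins every two candidates other than $c$. The \emph{star for $c$} joins $c$ to every other candidate.

\begin{lemma}\label{lem:noise}
Let $0<q\le q_0:=\delta_0(\varepsilon)/(4m^4)$. For every $\varepsilon$-proper district one can let $H_c$ be the clique for every $c$, or the star for every $c$, so that the following holds. Let $W=f^\lambda(P)$ be the district winner. For each $c$ there is a random candidate $W^*$, obtained from $(P,\lambda)$ and additional randomness, such that
\begin{enumerate}
\item[(1)] $W^*=f^\lambda(P')$ for some $c$-lift $P'$ of $P$; and
\item[(2)] for $x\ne y$, the probability $\Pr[W^*=y\mid W=x]$ is $2q$ if $xy$ is an edge of $H_c$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\ell$ and $\bar\sigma_j$ be the averages of $\ell_{f^\lambda}$ and $\sigma_j(f^\lambda)$ over $\lambda$. Lemmas~\ref{lem:spoiler} and~\ref{lem:lifts} give $\bar\sigma_1+\bar\sigma_2\ge\delta_0$ and $\bar\sigma_1+\bar\sigma_3\ge\delta_0$. If $\bar\sigma_1\ge\delta_0/2$, choose the cliques. Otherwise $\bar\sigma_2,\bar\sigma_3\ge\delta_0/2$, and we choose the stars. Since $f$ is neutral and $\lambda$ is uniform, $\bar\ell$ is invariant under permutations of $\C$. In both cases, therefore, $\bar\ell(x,y;c)\ge\delta_0/(2m^3)$ for both orientations of every edge $xy$ of $H_c$.

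Call $y$ \emph{reachable} if $f^\lambda(P')=y$ for some $c$-lift $P'$ of $P$. For an edge $xy$, the probability $e_{xy}=\Pr[y\text{ is reachable}\mid W=x]$ is at least $\delta_0/(2m^3)\ge2mq$. Given $W=x$, draw $y$ uniformly from $\C$. If $xy$ is an edge and $y$ is reachable, set $W^*=y$ with probability $2mq/e_{xy}$. In all other cases set $W^*=W$. Both properties follow.
\end{proof}

For monotonic rules with few ties, these changes do not rely on the lots. Let $f$ be neutral, monotonic and $\varepsilon$-far from trivial, with $\tie(f)\le\delta_0/4$. Then $\sigma_2(f)=0$, so Lemmas~\ref{lem:spoiler} and~\ref{lem:lifts} give $\sigma_1(f)\ge\delta_0/2$. The construction can thus be carried out with lifts that have a unique winner both before and after the change.

Now consider a system with $\varepsilon$-proper districts and fix $c$. Apply Lemma~\ref{lem:noise} independently in all districts, and write
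\[
X^c=\bigl((R_1,R_1^*),\dots,(R_k,R_k^*)\bigr).
\]
Let $R'_i$ be $R_i$ or $R_i^*$ according to an independent fair coin. We call $R'$ the \emph{$c$-perturbation} of $R$. It is always the list of district winners after some $c$-lifts. Its $i$-th coordinate arises from $R_i$ by the transition matrix $I-qL_i$, where $L_i$ is the Laplacian of the graph $H_c$ of district $i$. This matrix is symmetric, so $R'$ is again uniform on $\C^k$. In what follows we write $u_c(r)=\one[c\in g(r)]$.

\subsection{Arbitrary Aggregation Rules}

\begin{theorem}\label{thm:general}
For all $m\ge3$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Consider a winner-take-all system with any number of $\varepsilon$-proper districts of any sizes, whose aggregation rule is $\varepsilon$-far from every degenerate rule. Then a random election is paradoxical or has several overall winners with probability at least $\delta$.
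\end{theorem}

\begin{proof}
Let $\rho$ be this probability, and take $q=q_0$. We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly over all systems with $\varepsilon$-proper districts. It suffices to show that $g$ is at distance $o(1)$ from a degenerate rule.

Let $h_c$ be the conditional expectation of $u_c$ given the bits $\one[r_1=c],\dots,\one[r_k=c]$. The first claim says that whether $c$ wins depends almost only on the set of districts she carries.

\medskip\noindent
Claim 1. $\|u_c-h_c\|^2\le\rho/q$.

\medskip
Let $R'$ be the $c$-perturbation, and let $N=\bigotimes_i(I-qL_i)$. If $u_c(R)=1$ and $u_c(R')=0$, the election is paradoxical. Hence
\[
\langle u_c,(I-N)u_c\rangle=\Pr[\,u_c(R)=1,\ u_c(R')=0\,]\le\rho .
\]
Let $U$ be the space of functions on $\C$ that are constant on $\C\setminus\{c\}$. Its orthogonal complement consists of the functions that vanish at $c$ and sum to zero. On $U^\perp$, the Laplacian $L_i$ is multiplication by $m-1$ for the clique and by $1$ for the star. All eigenvalues of $I-qL_i$ lie in $[0,1]$. So $N$ preserves $U^{\otimes k}$ and its orthogonal complement, and its eigenvalues are at most $1$ on the former and at most $1-q$ on the latter. Since $h_c$ is the orthogonal projection of $u_c$ onto $U^{\otimes k}$, Claim~1 follows.

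\medskip\noindent
Claim 2. Each $h_c$ is within $L^2$ distance $o(1)$ of an affine function of the bits $\one[r_i=c]$.

\medskip
We have $\sum_cu_c=|g|$, so $\|\sum_cu_c-1\|\le m\sqrt\rho$. By Claim~1, $\|\sum_ch_c-1\|=o(1)$. Expand $h_c=\sum_{J\subseteq\{1,\dots,k\}}\hat h_c(J)\chi_{c,J}$ in the orthonormal functions
\[
\chi_{c,J}(r)=\prod_{i\in J}\frac{m\one[r_i=c]-1}{\sqrt{m-1}} .
\]
For $J\ne J'$, the functions $\chi_{c,J}$ and $\chi_{d,J'}$ are orthogonal for all $c,d$. For $c\ne d$ we have $\langle\chi_{c,J},\chi_{d,J}\rangle=\theta^{|J|}$, where $\theta=-1/(m-1)$. Thus the Gram matrix of $(\chi_{c,J})_{c\in\C}$ has the eigenvalues $1-\theta^{|J|}$ and $1+(m-1)\theta^{|J|}$. As $m\ge3$, both are at least $3/4$ when $|J|\ge2$. Therefore
\[
\frac34\sum_{c\in\C}\ \sum_{|J|\ge2}\hat h_c(J)^2\le\Bigl\|\sum_ch_c-1\Bigr\|^2=o(1),
\]
which proves Claim~2.

\medskip
Round $h_c$ to the nearest value in $\{0,1\}$, and call the result $w_c$. Pointwise, $|h_c-w_c|\le|h_c-u_c|$. So $w_c$ is a function of the bits $\one[r_i=c]$ that is within $o(1)$ of both $u_c$ and an affine function. By the FKN theorem, $u_c$ agrees with probability $1-o(1)$ with a $\{0,1\}$-valued function
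\[
v_c(r)=\alpha_c+\beta_c\one[r_{i(c)}=c].
\]
The sum $\sum_cv_c$ equals $1$ with probability $1-o(1)$ and depends on at most $m$ coordinates. Once the error is below $m^{-m}$, it equals $1$ everywhere.

If all $\beta_c$ vanish, then $g$ is at distance $o(1)$ from a constant degenerate rule. Otherwise let $\beta_c\ne0$ and $i=i(c)$. Varying only $r_i$ shows that $i(d)=i$ and $\beta_d=\beta_c$ for every candidate $d$. If $\beta_c=-1$, then $\sum_dv_d=m-1\ne1$. Hence $v_d=\one[r_i=d]$ for all $d$, and $g$ is at distance $o(1)$ from $r\mapsto\{r_i\}$.
\end{proof}

The following consequence makes no reference to a probability distribution.

\begin{corollary}\label{cor:exact}
Let $m\ge3$. Suppose that every district of a winner-take-all system has at least two voters and an anonymous, neutral rule with a unique winner at some profile. If the aggregation rule is resolute and the system is monotonic, then the aggregation rule is constant or copies one district.
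\end{corollary}

\begin{proof}
Otherwise, by finiteness and Lemma~\ref{lem:proper}, the hypotheses of Theorem~\ref{thm:general} hold for some $\varepsilon>0$. There are no overall ties, so some election is paradoxical.
\end{proof}

For $\D=\TT$, Lemma~\ref{lem:proper} shows that the same conclusion holds for districts with a single voter. It thus covers systems that reduce each intransitive vote to one candidate, by a lot and a neutral tournament solution that sometimes selects a single candidate.

Neutrality of the district rules cannot be dropped. Take three candidates and three districts, each with an odd number $n\ge3$ of voters. In each district, let the majority winner of $a$ against $b$ face $c$ in a second majority vote. Let $g$ elect $a$ or $b$ if she carries at least two districts, and $c$ otherwise. A lift of $a$ or $b$ preserves all districts that she carries, and a lift of $c$ never gives $a$ or $b$ a new district. This system is therefore monotonic.

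\subsection{Aggregation Rules with Small Influences}

We now show that the probability of a paradox is close to one when the aggregation rule is neutral, rarely ties, and has no influential district. The argument is in the spirit of the ``it ain't over till it's over'' theorem~\cite{MOO10}. That theorem does not apply directly, because a $c$-perturbation may leave the set of districts carried by $c$ unchanged. We instead couple the perturbations of two different candidates.

\begin{theorem}\label{thm:almostall}
For all $m\ge3$ and $\varepsilon\in(0,1)$ there is $\tau>0$ with the following property. Consider a winner-take-all system with $k$ districts, all $\varepsilon$-proper, and a neutral aggregation rule whose tie probability and influences are all at most $\tau$. Then, with probability at least $1-\varepsilon$, every overall winner can be turned into a loser by lifting her in at most $\varepsilon k$ districts.
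\end{theorem}

\begin{proof}
Take $q=\min\{q_0,\varepsilon^2/(4m^2)\}$. For each $c$, with $R'$ the $c$-perturbation, define
\[
\varphi_c(X^c)=\E[\,u_c(R')\mid X^c\,].
\]
The probability $\beta=\Pr[\varphi_c(X^c)=1]$ does not depend on $c$. Indeed, $g$ is neutral, and each district uses cliques for all candidates or stars for all candidates.

Suppose that $c$ is a winner who cannot be turned into a loser as stated. Then $\varphi_c(X^c)=1$, or $R_i^*\ne R_i$ in more than $\varepsilon k$ districts. By Markov's inequality, the latter event has probability at most $2mq/\varepsilon\le\varepsilon/(2m)$. So the conclusion of the theorem fails with probability at most $m\beta+\varepsilon/2$. We assume $\beta>\varepsilon/(2m)$ and derive a contradiction for small $\tau$.

Fix distinct candidates $a$ and $b$. The $a$-perturbation and the $b$-perturbation are both uniform on $\C^k$, so we can couple them to be equal. That is, we draw $R'$ uniformly, and then draw $X^a$ and $X^b$ independently from their conditional laws given $R'$. The pairs $(X^a_i,X^b_i)$ are independent across districts. Each has one of two laws, according to whether the district uses cliques or stars, and these laws depend only on $m$ and $q$.

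\medskip\noindent
Claim. For both laws, the bipartite graph of pairs with positive probability is connected.

\medskip
The values of $X^a_i$ are all pairs $(x,x)$ and all pairs $(x,y)$ such that $xy$ is an edge of $H_a$. The same holds for $X^b_i$ with $H_b$. A value $(x,y)$ is compatible with $R'_i=z$ exactly when $z\in\{x,y\}$. So a value of $X^a_i$ and a value of $X^b_i$ are adjacent exactly when they have a candidate in common. In particular, the two copies of $(x,x)$ are adjacent, and every value is adjacent to some $(x,x)$ on the other side. Moreover, each edge $xy$ of $H_a$ or $H_b$ yields a path from $(x,x)$ to $(y,y)$. Finally, $H_a\cup H_b$ is connected: a star is connected, and the cliques for $a$ and $b$ cover $\C$ and share a third candidate. This proves the claim.

\medskip
Let $\gamma$ and $\tau_0$ be given by the Gaussian bound for these two laws and for means at least $\varepsilon/(2m)$. Put $\eta=\gamma/4$ and $\psi(z)=\max\{0,\,1-(1-z)/\eta\}$ for $z\in[0,1]$. The functions $\psi\circ\varphi_a$ and $\psi\circ\varphi_b$ have means at least $\beta$.

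To bound their influences, write $\varphi_c=Tu_c$, where $T$ is a tensor product of conditional expectation operators. Then $T$ is a contraction and $\E_iT=T\E_i$, so $\Inf_i(\varphi_c)\le\Inf_i(u_c)\le\tau$. Since $\psi$ is $(1/\eta)$-Lipschitz, $\Inf_i(\psi\circ\varphi_c)\le\tau/\eta^2$. If $\tau\le\tau_0\eta^2$, the Gaussian bound gives
\[
\Pr[\,\varphi_a(X^a)>1-\eta,\ \varphi_b(X^b)>1-\eta\,]\ge\gamma .
\]
By the definition of $\varphi_a$, the event that $\varphi_a(X^a)>1-\eta$ and $a\notin g(R')$ has probability at most $\eta$. The same holds for $b$. Consequently,
\[
\tie(g)\ge\Pr[\,a,b\in g(R')\,]\ge\gamma-2\eta=\gamma/2 .
\]
This is a contradiction for $\tau=\min\{\tau_0\eta^2,\gamma/4\}$.
\end{proof}

The theorem applies in particular to weighted counts of districts.

\begin{corollary}\label{cor:weighted}
Fix $m\ge3$ and $\varepsilon>0$. Give $\varepsilon$-proper districts positive weights $w_1,\dots,w_k$, and let the candidates who carry the largest total weight win. As $\max_iw_i^2/\sum_iw_i^2\to0$, the probability of a paradoxical election tends to one, uniformly in the district rules and sizes.
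\end{corollary}

\begin{proof}
The aggregation rule is neutral. It ties, or can be changed by one district, only if the totals of some two candidates differ by at most $2\max_iw_i$. By the Berry--Esseen theorem, this has probability $O(\max_iw_i/(\sum_iw_i^2)^{1/2})$. An $\varepsilon$-proper district is $\varepsilon'$-proper for every $\varepsilon'\le\varepsilon$, so Theorem~\ref{thm:almostall} applies with arbitrarily small $\varepsilon'$.
\end{proof}

\section{Approval-Based Systems}

We turn to systems in which districts report their ties. Here monotonicity is attainable~\cite{Yang17}. The next theorem shows that, for onto rules far from trivial, the ties cannot become rare as the districts grow. It needs neither anonymity nor neutrality.

\begin{theorem}\label{thm:ties}
Let $m\ge3$, and let $f$ be an onto rule that is $\varepsilon$-far from trivial, with any number of voters. If $f$-Approval is monotonic, even just for three districts, then $\tie(f)\ge\delta_0(\varepsilon)/2$.
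\end{theorem}

\begin{proof}
Suppose that $P\le_cP'$, $f(P)=x$ and $f(P')=y\notin\{x,c\}$. Choose $Q$ with $f(Q)=c$. With the district profiles $P,P',Q$, candidate $c$ is a winner, whether or not $x=c$. After $P$ is replaced by $P'$, candidate $y$ has two approvals and $c$ has one, contrary to monotonicity. Hence $\sigma_1(f)=\sigma_2(f)=0$. Lemma~\ref{lem:lifts} gives $\spl(f)\le\tie(f)$, and Lemma~\ref{lem:spoiler} completes the proof.
\end{proof}

For three candidates we determine the exact optimum within a standard class of rules. The \emph{margin} $M_{xy}$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. A rule is \emph{margin-based} if it depends only on the margins. Borda, Copeland and Maximin are examples. For an odd number of voters, the \emph{top cycle} $TC$ selects the smallest nonempty set whose members have positive margins against all other candidates. With three candidates, it ties exactly when the majority relation is cyclic.

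\begin{theorem}\label{thm:sharp}
Let $m=3$, let $\D=\LL$, and let $n$ be odd. Among all neutral margin-based rules $f$ on $n$ voters for which $f$-Approval is monotonic, the top cycle minimizes $\tie(f)$.
\end{theorem}

\begin{proof}
A $c$-lift of a profile induces a $c$-lift of its majority tournament, so $TC$-Approval is monotonic by~\cite[Theorem 3]{Yang17}. Let $f$ be any rule as in the statement. We may assume that $f$ does not always tie, so it is onto by neutrality.

We begin with the argument behind~\cite[Theorem 2]{Yang17}. If $P\le_xP'$, then every $z\ne x$ satisfies
\begin{equation}\label{eq:relative}
\one[x\in f(P')]-\one[z\in f(P')]\ \ge\ \one[x\in f(P)]-\one[z\in f(P)].
\end{equation}
Indeed, we can add to $P$ districts won uniquely by $x$ or by $z$ until these two share the highest approval score. If~\eqref{eq:relative} failed, replacing $P$ by $P'$ would put $z$ ahead of $x$.

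Call a vector of odd margins \emph{admissible} if every margin, and the cyclic sum $M_{xy}+M_{yz}+M_{zx}$, has absolute value at most $n$. The margins of any profile are admissible, because each vote contributes $\pm1$ to the cyclic sum.

\medskip\noindent
Claim. Let $M$ be the margin vector of a profile, and suppose that it remains admissible when $M_{xy}$ is increased by $2$. Then some profile with margins $M$ has a vote with $y$ immediately above $x$.

\medskip
Let $z$ be the third candidate, and suppose that the given profile has no such vote. Since $M_{xy}<n$, it contains the vote $y\succ z\succ x$. Since $M_{xy}+M_{yz}+M_{zx}<n$, it contains one of $x\succ z\succ y$, $z\succ y\succ x$ and $y\succ x\succ z$, and the last two are excluded. The votes $y\succ z\succ x$ and $x\succ z\succ y$ are opposite. Replacing them by the opposite votes $x\succ y\succ z$ and $z\succ y\succ x$ preserves all margins and proves the claim.

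\medskip
Swapping $x$ and $y$ in such a vote is an $x$-lift, and undoing the swap is a $y$-lift. Together with~\eqref{eq:relative}, this gives the following principle for moves through admissible vectors, starting from the margins of a profile.

\begin{quote}
$(\ast)$ If $x$ is selected and $z$ is not, this remains so when a margin of $x$ over another candidate increases, or when a margin of another candidate over $z$ increases.
\end{quote}

Let $P$ have a cyclic majority relation and a unique winner $b$. Name the other candidates so that $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$. Write $(M_{ab},M_{ac},M_{bc})=(u,s,t)$, so that $u,t>0>s$. Put $s^*=u+t-s$. This is the cyclic sum, so $s^*\le n$.

Let $P^*$ arise from $P$ by swapping $a$ and $c$ in every vote in which they are adjacent. The remaining votes have $b$ in the middle and contribute $(u+t)/2$ to $M_{ac}$. Hence $P^*$ has the margins $(u,s^*,t)$, and $a$ is its Condorcet winner. Consider the two paths
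\begin{align*}
&(u,s,t)\to(u,s^*,t),\\
&(-u,t,s)\to(u,t,s)\to(u,t,t)\to(u,s^*,t),
\end{align*}
where each arrow increases one coordinate in steps of $2$. At each listed vector, all margins and the cyclic sum are at most $s^*$ in absolute value. So both paths consist of admissible vectors.

At the start of the first path, $b$ is selected and $c$ is not. The start of the second path is obtained from $P$ by exchanging the names of $a$ and $b$, so there $a$ is selected and $c$ is not. By~$(\ast)$, each of these statements persists along its path. Therefore $f(P^*)=\{a,b\}$.

The map $P\mapsto P^*$ is injective. From $P^*$ we recover $a$ as the Condorcet winner and $b$ as the other member of $f(P^*)$, and we then recover $P$ by undoing the swaps. Thus $f$ has at least as many tied profiles with an acyclic majority relation as untied profiles with a cyclic one. Its total number of tied profiles is therefore at least the number of cyclic profiles, which means $\tie(f)\ge\tie(TC)$.
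\end{proof}

Theorem~\ref{thm:sharp} does not assume Condorcet consistency. As $n\to\infty$, the minimum tends to Guilbaud's probability of a majority cycle~\cite{Guilbaud52},
\[
\frac14-\frac{3}{2\pi}\arcsin\frac13\approx0.0877 .
\]

\section{Concluding Remarks}

With at least three candidates, monotonicity does not survive the reduction of each district to a single winner, provided that the district rules are neutral and far from trivial and ties are broken by independent lots. No resolute aggregation rule other than the degenerate ones avoids the failure. Under impartial culture, it affects almost every election when the aggregation rule is neutral, rarely ties, and has no influential district. Approval-based systems can be monotonic, but for onto rules far from trivial they need a constant fraction of tied districts. For three candidates and odd electorates with linear preferences, the top cycle needs the fewest among neutral margin-based rules.

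Several questions remain. Our constants are not explicit, and we do not know whether they can be made independent of $m$. We also do not know whether Theorem~\ref{thm:sharp} holds asymptotically for all anonymous and neutral rules, or what the least tie probability is for $m\ge4$. That theorem compares rules by the frequency of ties, which is a different matter from the minimality of the top cycle under inclusion asked about in~\cite{Yang17}. Finally, the probability bounds assume impartial culture, under which elections are close. It would be useful to know how close an election must be for them to persist.

\begin{thebibliography}{99}

\bibitem{BL23} F.~Brandt and P.~Lederer. Characterizing the top cycle via strategyproofness. \emph{Theoretical Economics}, 18:837--883, 2023.

\bibitem{FLMR04} M.~R. Feix, D.~Lepelley, V.~Merlin, and J.-L. Rouet. The probability of conflicts in a U.S. presidential type election. \emph{Economic Theory}, 23, 2004.

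\bibitem{FKKN11} E.~Friedgut, G.~Kalai, N.~Keller, and N.~Nisan. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM Journal on Computing}, 40, 2011. arXiv:1105.5129.

\bibitem{FKN02} E.~Friedgut, G.~Kalai, and A.~Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Advances in Applied Mathematics}, 29:427--437, 2002.

\bibitem{Guilbaud52} G.-T. Guilbaud. Les th\'eories de l'int\'er\^et g\'en\'eral et le probl\`eme logique de l'agr\'egation. \emph{\'Economie Appliqu\'ee}, 5, 1952.

\bibitem{Harris60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem{IKM12} M.~Isaksson, G.~Kindler, and E.~Mossel. The geometry of manipulation: a quantitative proof of the Gibbard--Satterthwaite theorem. \emph{Combinatorica}, 32, 2012.

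\bibitem{JOW15} J.~Jendrej, K.~Oleszkiewicz, and J.~O. Wojtaszczyk. On some extensions of the FKN theorem. \emph{Theory of Computing}, 11, 2015. The biased form is restated as Theorem~1 in P.~Nayar, FKN theorem on the biased cube, arXiv:1311.3179.

\bibitem{KZ18} S.~Kaniovski and A.~Zaigraev. The probability of majority inversion in a two-stage voting system with three states. \emph{Theory and Decision}, 84, 2018.

\bibitem{KST22} U.~Keskin, M.~R. Sanver, and H.~B. Tosunlu. Monotonicity violations under plurality with a runoff: the case of French presidential elections. \emph{Social Choice and Welfare}, 59:305--333, 2022.

\bibitem{LMS18} D.~Lepelley, I.~Moyouwou, and H.~Smaoui. Monotonicity paradoxes in three-candidate elections using scoring elimination rules. \emph{Social Choice and Welfare}, 50, 2018.

\bibitem{Mossel10} E.~Mossel. Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis}, 19, 2010.

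\bibitem{Mossel12} E.~Mossel. A quantitative Arrow theorem. \emph{Probability Theory and Related Fields}, 154, 2012. arXiv:0903.2574.

\bibitem{MOO10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 2010.

\bibitem{MOS13} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem{MR15} E.~Mossel and M.~Z. R\'acz. A quantitative Gibbard--Satterthwaite theorem without neutrality. \emph{Combinatorica}, 35, 2015.

\bibitem{MS77} E.~Muller and M.~A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. \emph{Journal of Economic Theory}, 14, 1977.

\bibitem{Seymour73} P.~D. Seymour. On incomparable collections of sets. \emph{Mathematika}, 20, 1973.

\bibitem{Smith73} J.~H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica}, 41, 1973.

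\bibitem{Yang17} Y.~Yang. Approval voting with intransitive preferences. In \emph{Proceedings of AAMAS}, 2017. Theorem numbers refer to arXiv:1702.07902.

\end{thebibliography}

\end{document}
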